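# On the Lim Inf of the Hellinger Risk at a Fixed Density

Claude

*Autonomous unpublished manuscript*

**Résumé.** Pour quelles vitesses $\varepsilon_n$ toute suite d'estimateurs garde-t-elle, en au moins une densité fixe, un risque de Hellinger quadratique minoré par un multiple de $\varepsilon_n^2$ pour *tout* $n$ assez grand ? Pour une famille compacte et une vitesse régulière, nous donnons une condition métrique nécessaire. Si l'information de Kullback est majorée par un multiple de $h^2$, cette condition est suffisante dès que $n\varepsilon_n^2/\log\log n\to\infty$, et toujours à un facteur logarithmique près. Sous des hypothèses supplémentaires d'homogénéité, la vitesse minimax possède cette propriété si et seulement si la dimension effective est au moins de l'ordre de $\log n$. Pour une classe de densités périodiques analytiques dans une bande de demi-largeur $\gamma$, située au seuil, le passage à la limite inférieure multiplie la constante minimax par exactement $e^{-2\gamma}$.

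## I. Introduction

A minimax lower bound lets the unfavourable density change with the number $n$ of observations, although the statistician faces only one density. Birgé [4, Corollary 4.5] obtained a bound at a fixed density for smooth families, at two costs. The minimax rate is multiplied by a sequence tending to zero, and the bound holds only for infinitely many $n$. He asked what happens when the lim sup is replaced by a lim inf.

For the non-compact family of Devroye [9], he proved that the risk can be arbitrarily slow at every $n$ ([4, Theorem 5.4]; see also [10]). He also reported a remark of Le Cam, that in parametric problems the lim inf can be made small at all points at once. He stated without proof that this extends to compact non-parametric families.

The minimax risk is now well understood in terms of local entropy when Kullback information and squared Hellinger distance are comparable [17, 3, 15, 21]. Much less is known about the lim inf. The individual lower bounds of [1], [13, Chap. 3] and [7] hold for infinitely many $n$. Brown, Low and Zhao [8] showed that a non-parametric minimax rate can sometimes be beaten at every point. The bounds of [20, 23, 2] rest on cumulative logarithmic loss, whose lim inf is related to Hausdorff dimension in [14]. A bound on a sum, however, does not exclude exceptional terms. We know of no earlier necessary and sufficient condition for a risk bound valid at a fixed density and all large $n$.

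We shall call such a bound *permanent*. Our results concern compact families and regular rates $\varepsilon_n$ (Definition 2.1), and there are three of them.

i) *A criterion* (Theorem 2.2). Suppose that Kullback information is bounded by a multiple of $h^2$ and that $n\varepsilon_n^2/\log\log n\to\infty$. Then $\varepsilon_n$ is permanent if and only if there are a prior $\mu$ and $c>0$ such that, on the support of $\mu$ and for all large $n$,

$$\mu\{\theta' : h(\theta,\theta')<c\varepsilon_n\}\le \frac1n\int e^{-nh^2(\theta,\theta')}\,d\mu(\theta').$$

With a slightly modified kernel, the condition is necessary for every compact family and every regular rate. For faster rates, or for densities that are only uniformly bounded, we prove sufficiency only up to a logarithmic factor.

ii) *A threshold* (Corollary 4.3). Under the same Kullback assumption, consider a family that is homogeneous in the sense of D1 and D2 below, with minimax risk of order $D_n/n$. Its minimax rate is permanent if and only if $\liminf D_n/\log n>0$. Le Cam's phenomenon therefore persists in infinite dimension, but stops at dimension $\log n$. In particular the extension stated in [4], read with the minimax normalization, fails for Hölder classes of non-integer order bounded away from zero.

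iii) *The constant at the threshold* (Theorem 5.1). For a standard class of periodic densities analytic in a strip of half-width $\gamma$, the best lim inf is exactly $e^{-2\gamma}$ times the asymptotic minimax risk.

All three have the same explanation. Between $n$ and $2n$ one can try $n$ different estimates, and only one of them has to succeed. This is worth $\log n$ nats of side information about the parameter.

Section II states the criterion. Section III proves its necessity, by colouring the parameter space and applying a fixed point theorem. Section IV proves its sufficiency and locates the threshold. Section V treats analytic densities.

We now fix notation. For probabilities $P,Q$ with densities $f,g$, put

$$h^2(P,Q)=\tfrac12\int(\sqrt f-\sqrt g)^2,\qquad K(P,Q)=\int f\log (f/g).$$

Throughout, $\Theta$ is a set of probabilities which is compact for $h$, hence dominated. Its open balls are written $\mathscr B(\theta,r)$. An estimate $T_n$ is a random probability depending on $n$ i.i.d. observations. Its risk

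$$R_n(\theta)=\mathbb E_\theta[h^2(T_n,\theta)]$$

is continuous in $\theta$. The letter $C$ denotes constants which may change from line to line.

We shall use three classical facts. For any event $E$ (see [4, (1.1), (1.2)]),

$$P^n(E)+Q^n(E^c)\ge\tfrac12\,(1-h^2(P,Q))^{2n}.\tag{1.1}$$

By [6, Lemma 5],

$$K(P,Q)\le 2\,(2+\log\|dP/dQ\|_\infty)\,h^2(P,Q).\tag{1.2}$$

Finally, suppose that $n$ observations identify each of $P_1,\dots,P_m$ with error probability at most $1/2$. Then Fano's Lemma gives, for any $Q$,

$$\log m\le 2n\max_i K(P_i,Q)+2\log2.\tag{1.3}$$

## II. Priors and Dimension

**Definition 2.1.** A *regular rate* is a positive non-increasing sequence $\varepsilon_n\to0$ such that $\varepsilon_{2n}\ge a\varepsilon_n$ for some $a>0$. A positive sequence $\{\varepsilon_n\}$ is *permanent* for $\Theta$ if, for every sequence of estimates, some $\theta\in\Theta$ satisfies

$$\liminf_n\ \varepsilon_n^{-2}R_n(\theta)>0 .$$

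For $t,\varepsilon>0$ set

$$\ell(t,\varepsilon)=\log^+\frac1{t\varepsilon^2},\qquad \kappa_{t,\varepsilon}(\theta,\theta')=\exp\left(-[\,t\,h^2(\theta,\theta')-\ell(t,\varepsilon)]^+\right).$$

When $t\varepsilon^2\ge1$ this kernel is simply $e^{-th^2}$. For a probability $\mu$ on $\Theta$ and $\theta$ in its support, define

$$M_\mu(\theta;t,\varepsilon)=\frac{\int\kappa_{t,\varepsilon}(\theta,\theta')\,d\mu(\theta')}{\mu(\mathscr B(\theta,\varepsilon))}.$$

This quantity is non-increasing in $t$ and in $\varepsilon$. It can be viewed as the number of $\varepsilon$-balls that still compete with the true one after $t$ observations. Our criterion is the following.

**M**$(\varepsilon_n)$. *There exist a probability $\mu$ on $\Theta$, $c>0$ and $n_0$ such that*

$$M_\mu(\theta;n,c\varepsilon_n)\ge n\qquad\text{for all } n\ge n_0,\ \theta\in\operatorname{supp}\mu .$$

Upper bounds on similar ratios of prior masses are a standard hypothesis for posterior contraction [11]. Here the inequality is reversed and carries the factor $n$.

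Lower bounds need some control of likelihood ratios. In analogy with [4], we consider two cases, with a constant $A\ge1$.

α) *$K(\theta,\theta')\le A\,h^2(\theta,\theta')$ for all $\theta,\theta'\in\Theta$.*

β) *The elements of $\Theta$ have densities bounded by $A$ with respect to a probability $\nu$.*

By (1.2), α) holds for densities uniformly bounded above and away from zero. It also holds for Gaussian location mixtures whose mixing laws live in a fixed ball [15].

**Theorem 2.2.** *Let $\Theta$ be compact and let $\{\varepsilon_n\}$ be a regular rate.*

i) *If $\{\varepsilon_n\}$ is permanent, then* M$(\varepsilon_n)$ *holds.*

ii) *In case α) or β),* M$(\varepsilon_n)$ *implies that $\{\varepsilon_{\lceil n\log^2n\rceil}\}_{n\ge2}$ is permanent.*

iii) *In case α), if $n\varepsilon_n^2/\log\log n\to\infty$, then $\{\varepsilon_n\}$ is permanent if and only if* M$(\varepsilon_n)$ *holds.*

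*In* ii) *and* iii)*, one prior serves against all estimates. There is $c'>0$ such that, for every sequence of estimates, the lim inf in question is at least $c'$ at $\mu$-almost every $\theta$.*

*Remarks.* 1) A regular rate satisfies $\varepsilon_{\lceil n\log^2n\rceil}\ge\varepsilon_n(\log n)^{-C}$ for large $n$. In both cases α) and β), the criterion therefore determines the critical power of $n$.

2) The prior in M has no atoms, since $\mu\{\theta\}\le1/n$ for large $n$. So a countable compact family has no permanent regular rate, however large its entropy.

3) In case α) the elements of $\Theta$ are mutually absolutely continuous, so each $R_n$ vanishes at one point at most. When M holds in iii), we thus get $\inf_{n\ge1}\varepsilon_n^{-2}R_n(\theta)>0$ for $\mu$-almost every $\theta$.

To compare permanent and minimax rates we shall use two dimensional assumptions. Let $A_1\ge1$ and let $D:\,]0;\infty[\,\to[1;\infty[$ be continuous and non-increasing, with $D(r/2)\le A_1D(r)$.

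**D1.** *Every ball of radius $2r$ in $\Theta$ is covered by at most $e^{A_1D(r)}$ balls of radius $r$.*

**D2.** *There are $\rho_0>0$ and a non-empty $\Theta_0\subset\Theta$ with the following property. For $\theta\in\Theta_0$ and $r\le\rho_0$, the set $\Theta_0\cap\mathscr B(\theta,r)$ contains at least $e^{D(r)/A_1}$ points at mutual distances at least $r/A_1$.*

Define $r_n$ and $D_n$ by

$$nr_n^2=D(r_n)=D_n.\tag{2.1}$$

This is a regular rate, because $r_{2n}\ge r_n/\sqrt2$. Under α), D1 and D2, the minimax risk is of order $r_n^2$ by the classical theory [3, 4].

## III. Upper Bounds for the Lim Inf

Nothing beyond compactness is assumed in this section. We begin with an explicit form of the robust tests of Le Cam and Birgé [17, 3].

**Lemma 3.1.** *Let $s,s'\in\Theta$ have densities $u^2,v^2$, with $u,v\ge0$. Put $\psi_{s,s'}=(u+2v)/(2u+v)$, with $0/0=1$. Then $\psi_{s',s}=1/\psi_{s,s'}$, and*

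$$\mathbb E_\theta[\psi_{s,s'}]\le \exp(-h^2(s,s')/8)\qquad\text{if } h(\theta,s)\le h(s,s')/12 .$$

*Proof.* Let $\Delta=\|u-v\|_2=\sqrt2\,h(s,s')$. Write the square root of the density of $\theta$ as $u+w$, so that $\|w\|_2\le\Delta/12$. Then

$$\mathbb E_\theta[\psi_{s,s'}]-1=\int(u^2+2uw+w^2)\,\frac{v-u}{2u+v}.$$

We have

$$\frac{u^2(v-u)}{2u+v}=\frac{u(v-u)}3-\frac{u(v-u)^2}{3(2u+v)},\qquad \int u(v-u)=-\frac{\Delta^2}2,$$

so the first term contributes at most $-\Delta^2/6$. The other two contribute at most $\|w\|_2\Delta$ and $\|w\|_2^2$. The total is at most $-11\Delta^2/144\le-h^2(s,s')/8$. □

The next result says that $k$ estimates suffice to serve all points at which $M_\mu<k$. It combines Lovász's colouring argument [18] with selection by weighted tests as in [5].

**Proposition 3.2.** *Let $\mu$ be a probability on $\Theta$, let $N,k\ge1$ be integers and let $\varepsilon>0$. Put*

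$$G=\Big\{\theta\in\Theta:\ \int\kappa_{N/72,\,\varepsilon}(\theta,\theta')\,d\mu(\theta')<k\,\mu(\mathscr B(\theta,\varepsilon))\Big\}.$$

*There are $k$ estimates based on $N$ observations such that, at each $\theta\in G$, one of them has risk at most $700\,\varepsilon^2$.*

*Proof.* Let $S$ be a maximal subset of $G$ with mutual distances at least $2\varepsilon$. It is finite, the balls $\mathscr B(s,\varepsilon)$, $s\in S$, are disjoint, and their masses $p(s)$ are positive. Put $t=N/32$, $\ell=\ell(t,\varepsilon)$ and $\kappa=\kappa_{t,\varepsilon}$.

If $s'\ne s$ and $\theta'\in\mathscr B(s',\varepsilon)$, then $h(s,\theta')\le\frac32h(s,s')$. Hence $\kappa(s,s')\le\kappa_{N/72,\varepsilon}(s,\theta')$, and

$$\sum_{s'\ne s}p(s')\kappa(s,s')<k\,p(s)\qquad\text{for all } s\in S.$$

Colour $S$ with $k$ colours so as to minimize the sum of $p(s)p(s')\kappa(s,s')$ over pairs of distinct points of the same colour. Write $s'\sim s$ for such pairs. Recolouring one point cannot decrease this sum, so

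$$\sum_{s'\sim s}\frac{p(s')}{p(s)}\,\kappa(s,s')<1\qquad\text{for all } s\in S.\tag{3.1}$$

List $S$ in order of non-increasing mass. Define the antisymmetric thresholds

$$z(s,s')=\log\frac{p(s)}{p(s')}\pm\ell,$$

with the sign $+$ when $s$ comes before $s'$. For $s'\sim s$, say that $s'$ *beats* $s$ if

$$\sum_{i\le N}\log\psi_{s,s'}(X_i)\ge z(s,s').$$

In each pair, at least one point beats the other. Let $\delta(s)$ be the largest distance from $s$ to a point that beats it, or $0$ if there is none. The estimate $T$ attached to a colour minimizes $\delta$ among the points of that colour; it is arbitrary if the colour is unused. For every $s$ of that colour,

$$h(T,s)\le\max\{\delta(T),\delta(s)\}=\delta(s).$$

We claim that for $s'\sim s$, with $x=h(s,s')$,

$$e^{-z(s,s')}e^{-2tx^2}\le e^{-\ell}\,\frac{p(s')}{p(s)}\,\kappa(s,s').\tag{3.2}$$

If $s$ comes first, this follows from $e^{-2tx^2}\le\kappa(s,s')$. Otherwise $p(s')\ge p(s)$, and (3.1) forces $\kappa(s,s')<1$. Then $\kappa(s,s')=e^{\ell-tx^2}$, and the left side of (3.2) equals $e^{-\ell}\kappa^2(s,s')\,p(s')/p(s)$. This proves the claim.

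Given $\theta\in G$, choose $s\in S$ with $h(\theta,s)<2\varepsilon$ and use the estimate of its colour. If $x\ge24\varepsilon$, Lemma 3.1 and Markov's inequality show that $s'$ beats $s$ with probability at most $e^{-z(s,s')}e^{-4tx^2}$. Now $x^2e^{-2tx^2}\le1/t$ and $e^{-\ell}\le t\varepsilon^2$. So (3.1) and (3.2) give

$$\mathbb E_\theta[\delta^2(s)]\le576\,\varepsilon^2+e^{-\ell}/t\le577\,\varepsilon^2 .$$

The risk is therefore at most $(2+\sqrt{577})^2\varepsilon^2\le700\,\varepsilon^2$. □

Each prior thus produces a sequence of estimates. If the rate is permanent, some points must escape that sequence. We look for a prior carried by the points that escape its own estimates.

*Proof of Theorem 2.2, i).* Fix $c>0$ and an integer $j_0$. For $N=2^j$, $j\ge j_0$, let $G_N(\mu)$ be the set $G$ of Proposition 3.2 with $k=N$ and $\varepsilon=c\varepsilon_N$. Put

$$E(\mu)=\Theta\setminus\bigcup_{j\ge j_0}G_{2^j}(\mu).$$

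Give the set $\mathscr P$ of probabilities on $\Theta$ its weak topology, for which it is compact and metrizable. The integral defining $G_N$ is continuous in $(\mu,\theta)$. The mass of the open ball is lower semicontinuous in $(\mu,\theta)$. Hence each $G_N(\mu)$ is open, and

$$\Gamma=\{(\mu,\theta):\theta\in E(\mu)\}$$

is closed.

Suppose that for every pair $(c,j_0)$ there is a $\mu$ with $E(\mu)=\emptyset$. Then finitely many sets $G_N(\mu)$ cover $\Theta$. For each of these $N$, assign the $N$ estimates of Proposition 3.2 to the sample sizes $N,\dots,2N-1$, ignoring the surplus observations. Every $\theta$ then satisfies

$$R_n(\theta)\le700\,c^2a^{-2}\varepsilon_n^2$$

for some $n$ in a fixed finite range beyond $2^{j_0}$. Repeat this with $c=1,\frac12,\frac13,\dots$ on successive disjoint ranges. The resulting sequence has $\liminf\varepsilon_n^{-2}R_n(\theta)=0$ at every $\theta$, contrary to permanence.

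We may therefore fix $(c,j_0)$ such that $E(\mu)\neq\emptyset$ for all $\mu$. The correspondence

$$\mu\longmapsto\{\mu'\in\mathscr P:\ \mu'(E(\mu))=1\}$$

has non-empty convex values. Its graph is closed, because the defining condition says that the product of the Dirac mass at $\mu$ with $\mu'$ is carried by the closed set $\Gamma$. Such a correspondence on a compact convex subset of a locally convex space has a fixed point (Kakutani–Fan–Glicksberg theorem [12]).

For this fixed point $\mu$, the support is contained in the closed set $E(\mu)$. Given a large $n$, take $N=2^j$ with $72n\le N<144n$. Then $\varepsilon_N\ge a^8\varepsilon_n$, and on the support of $\mu$

$$M_\mu(\theta;n,ca^8\varepsilon_n)\ge M_\mu(\theta;N/72,c\varepsilon_N)\ge N\ge n.\qquad\square$$

## IV. Lower Bounds for the Lim Inf

In both cases α) and β), for each $n$ and each $\theta'\in\Theta$ there is a probability $Q$ with

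$$K(\theta,Q)\le B_n\,[\,h^2(\theta,\theta')+1/n\,]\qquad\text{for all }\theta\in\Theta.\tag{4.1}$$

In case α), take $Q=\theta'$ and $B_n=A$. In case β), take $Q=(1-1/n)\theta'+\nu/n$. Then $d\theta/dQ\le An$ and $h^2(\theta',Q)\le1/n$, so (1.2) gives (4.1) with $B_n=8+4\log(An)$.

We first show that the points at which one estimate performs well are sparse for the kernel $\kappa$.

**Lemma 4.1.** *Assume α) or β), and let $n\ge6$, $\varepsilon^2\ge e^{-n}$ and $t\ge44B_nn$. Let $S\subset\Theta$ have mutual distances at least $\varepsilon$. If an estimate satisfies $R_n\le\varepsilon^2/400$ on $S$, then*

$$\sum_{s\in S}\kappa_{t,\varepsilon}(s,\theta')\le2\qquad\text{for all }\theta'\in\Theta .$$

*Proof.* Put $\ell=\ell(n,\varepsilon)$, so that $\ell(t,\varepsilon)\le\ell\le n$. We first show that the distance $x$ between two distinct points $s,s'\in S$ satisfies

$$nx^2\ge1+\ell/3.\tag{4.2}$$

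This is clear if $x^2>1/2$, since $n\ge6$. Otherwise apply (1.1) to the event $\{h(T_n,s)\ge x/2\}$ and use Markov's inequality at $s$ and at $s'$. This gives

$$e^{-3nx^2}\le(1-x^2)^{2n}\le\frac{\varepsilon^2}{25x^2}\le e^{-3}\,\frac{\varepsilon^2}{x^2}.$$

Since $x\ge\varepsilon$, we get $nx^2\ge1$. Then $\varepsilon^2/x^2\le\min(1,n\varepsilon^2)=e^{-\ell}$, and (4.2) follows.

List the points $s_1,s_2,\dots$ of $S$ by increasing distance $x_1\le x_2\le\dots$ from $\theta'$. For $i\ge2$ we have $2x_i\ge h(s_1,s_i)$. So (4.2) gives $1\le4nx_i^2$ and $\ell\le12nx_i^2$.

Choosing the point nearest to $T_n$ identifies each of $s_1,\dots,s_i$ with error probability at most $1/100$. By (1.3) and (4.1),

$$\log i\le2B_n(nx_i^2+1)+2\log2\le16B_nnx_i^2 .$$

Therefore $tx_i^2-\ell(t,\varepsilon)\ge32B_nnx_i^2\ge2\log i$. The sum is at most $\sum_i i^{-2}<2$. □

**Proposition 4.2.** *Assume α) or β), and let $n,\varepsilon,t$ be as in Lemma 4.1. For any prior $\mu$, any estimate and any $u>0$,*

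$$\mu\{\theta\in\operatorname{supp}\mu:\ M_\mu(\theta;t,\varepsilon)\ge u,\ \ R_n(\theta)\le\varepsilon^2/400\}\le2/u .$$

*Proof.* Let $S$ be a maximal subset of this set with mutual distances at least $\varepsilon$. The balls $\mathscr B(s,\varepsilon)$, $s\in S$, cover the set, and

$$\sum_{s\in S}\mu(\mathscr B(s,\varepsilon))\le\frac1u\int\sum_{s\in S}\kappa_{t,\varepsilon}(s,\theta')\,d\mu(\theta')\le\frac2u.\qquad\square$$

It remains to sum these bounds over $n$, as Rissanen [20] does for code lengths.

*Proof of Theorem 2.2, ii) and iii).* Let $\mu$ and $c$ be given by M$(\varepsilon_n)$. A regular rate decays at most polynomially, so the condition $\varepsilon^2\ge e^{-n}$ will hold below for large $n$.

For ii), apply Proposition 4.2 with $t=u=\lceil n\log^2n\rceil$ and $\varepsilon=c\varepsilon_t$. In both cases $t\ge44B_nn$ for large $n$. Thus

$$\mu\{R_n\le c^2\varepsilon_t^2/400\}\le\frac2{n\log^2n},$$

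and the Borel–Cantelli Lemma gives the result.

For iii), necessity is part i). For sufficiency, take $t=\lceil44A\rceil n$ and $\varepsilon=c\varepsilon_{2t}$, which is at least a fixed multiple of $\varepsilon_n$. For large $n$ we have $t\varepsilon^2\ge2\log\log n\ge1$, so $\ell(t,\varepsilon)=\ell(2t,\varepsilon)=0$.

Let $\theta\in\operatorname{supp}\mu$ and $\mathscr B=\mathscr B(\theta,\varepsilon)$. The criterion at index $2t$ gives

$$\int e^{-th^2(\theta,\cdot)}d\mu\ \ge\ e^{t\varepsilon^2}\int_{\mathscr B^c}e^{-2th^2(\theta,\cdot)}d\mu\ \ge\ e^{t\varepsilon^2}(2t-1)\,\mu(\mathscr B).$$

Hence $M_\mu(\theta;t,\varepsilon)\ge n\log^2n$, and we conclude as before. □

We can now decide when the minimax rate is permanent.

**Corollary 4.3.** *Let $\Theta$ be compact and let $r_n,D_n$ be given by* (2.1).

i) *If* D1 *holds and $\liminf D_n/\log n=0$, some sequence of estimates satisfies $\liminf r_n^{-2}R_n(\theta)=0$ at every $\theta\in\Theta$.*

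ii) *If α) and* D2 *hold and $\liminf D_n/\log n>0$, then $\{r_n\}$ is permanent.*

*Proof.* i) Suppose that $\{r_n\}$ is permanent, and let $\mu,c$ be given by Theorem 2.2, i). For a large $n$, choose $\theta\in\operatorname{supp}\mu$ such that $p=\mu(\mathscr B(\theta,cr_n))$ is at least half of its supremum over the support. Every ball of radius $cr_n/2$ then has mass at most $2p$.

Fix $J\ge1$ with $2^{-J}\le c/2$. Iterating D1 gives

$$\mu(\mathscr B(\theta,2^ir_n))\le2p\,\exp[A_1(i+JA_1^J)D_n],\qquad i\ge0 .$$

Outside $\mathscr B(\theta,2^{i-1}r_n)$, the kernel $\kappa_{n,cr_n}(\theta,\cdot)$ is at most $\max(1,c^{-2})\exp(-4^{i-1}D_n)$. Summing over shells, we obtain

$$n\le M_\mu(\theta;n,cr_n)\le e^{CD_n}$$

for all large $n$. This contradicts the hypothesis.

ii) Put $q=1/(8A_1)$ and $\rho_k=\rho_0q^k$. Using D2, build a tree in $\Theta_0$ in which each node of generation $k$ has $m_k=\lceil e^{D(\rho_k)/A_1}\rceil$ children. They lie within $\rho_k$ of it and at mutual distances at least $8\rho_{k+1}$.

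Every branch converges in $\Theta$. Let $\mu$ be the law of the limit of a uniformly chosen branch. The limits of the branches through a node of generation $k$ lie within $8\rho_k/7$ of that node. They form a set of diameter less than $4\rho_k$, at distance more than $4\rho_k$ from the other such sets. Hence

$$\mu(\mathscr B(\theta,4\rho_k))=\prod_{i<k}m_i^{-1}\qquad\text{for }\theta\in\operatorname{supp}\mu .$$

For large $n$, choose $k$ with $qr_n<\rho_k\le r_n$. Then for any integer $J\ge1$,

$$M_\mu(\theta;n,q^{J+1}r_n)\ \ge\ e^{-16nr_n^2}\prod_{i=k}^{k+J-1}m_i\ \ge\ \exp[(J/A_1-16)D_n].$$

For a large fixed $J$, this is at least $n$ for all large $n$. So M$(r_n)$ holds and Theorem 2.2, iii) applies. □

In the first two examples the densities are bounded above and away from zero. So α) holds and $h$ is equivalent to the $\mathbb L^2$ distance.

*Example 1.* Let $\Theta$ consist of the densities $f\ge1/2$ on $[0;1]^m$ with $\|f\|_{C^s}\le L$, where $s>0$ is not an integer and $L>1$. By [16], D1 holds with $D(r)=\max(1,r^{-m/s})$.

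For D2, let $g$ be a compactly supported orthonormal wavelet of class $C^{\lceil s\rceil}$. Let $\Theta_0$ consist of the functions

$$1+b\sum_j2^{-js}\sum_k\delta_{jk}\,g(2^jx-k),\qquad\delta_{jk}=\pm1,$$

where only translates supported in the cube are used. For small $b$ these belong to $\Theta$ [19]. To obtain D2, vary the signs at one level $j$ with $2^{-js}$ of order $r$, and apply the Varshamov–Gilbert bound [4, Lemma 5.1].

So there are a prior $\mu$ and $c'>0$ such that every sequence of estimates satisfies

$$\liminf_n\ n^{2s/(2s+m)}\,\mathbb E_f[h^2(T_n,f)]\ge c'\qquad\text{for $\mu$-almost every } f.$$

For these classes, both costs in [4, Corollary 4.5] disappear.

*Example 2.* Let $\varphi_{2j-1}(x)=\sqrt2\cos jx$ and $\varphi_{2j}(x)=\sqrt2\sin jx$, and let $\nu$ be the uniform probability on the circle. For $p>0$ and small $b>0$, consider the densities

$$1+\sum_k\theta_k\varphi_k,\qquad|\theta_k|\le b\,e^{-k^p}.$$

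At scale $r$, of the order of $(\log1/r)^{1/p}$ coordinates have range at least $r$. The coordinates beyond a multiple of that number have norm $o(r)$. A volume bound gives D1 and the Varshamov–Gilbert bound gives D2, with $D_n$ of order $(\log n)^{1/p}$. The minimax rate is therefore permanent if and only if $p\le1$.

## V. Borderline Problems

Example 2 places analytic densities exactly at the threshold. Their minimax rate is permanent, but their minimax constant is not.

Let $\mathscr A_\gamma$ be the set of densities with respect to $\nu$ on the circle which extend analytically to the strip $|\operatorname{Im}z|<\gamma$ and satisfy $|f-1|\le1/2$ there. It is compact in the uniform norm. Each of its elements lies within $Ce^{-\gamma J}$, uniformly, of its Fourier sum of degree $J$.

**Theorem 5.1.** *For every $\gamma>0$,*

$$\lim_n\ \inf_{T_n}\ \sup_{f\in\mathscr A_\gamma}\frac{8\gamma n}{\log n}\,R_n(f)=1,\qquad\quad\min_{\{T_n\}}\ \sup_{f\in\mathscr A_\gamma}\ \liminf_n\ \frac{8\gamma n}{\log n}\,R_n(f)=e^{-2\gamma}.$$

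The first formula is of a classical type and is included for comparison. The second has the form of the Wyner–Ziv distortion [22]: there are $D\sim\gamma^{-1}\log n$ relevant coordinates, and $\log n$ nats of side information multiply the squared error by $e^{-2(\log n)/D}$. The upper bound below adapts their binning construction.

*Proof.* We shall use the following fact twice. Let $\xi_1,\dots,\xi_n$ be i.i.d. centred vectors of $\mathbb R^D$, with $|\xi_i|^2\le CD$ and covariance $\Sigma\le CI$. If $n,D\to\infty$, then

$$\operatorname{Var}\Big(\Big|\sum_i\xi_i\Big|^2\Big)\le n\,\mathbb E|\xi_1|^4+2n^2\operatorname{tr}\Sigma^2=o(n^2D^2).\tag{5.1}$$

Fix $\lambda\in\,]0;1[$ and $\eta\in\,]0;1/10]$. All limits below are uniform in the density.

**Lower bounds.** Put $\gamma'=(1+\eta)\gamma$, $a_k=be^{-\gamma'k/2}$ and $f_\theta=1+\sum_k\theta_k\varphi_k$. In the strip, $|\varphi_k|\le\sqrt2\,e^{\gamma(k+1)/2}$. We can therefore choose $b>0$ so that $|f_\theta-1|\le\eta$ there whenever $|\theta_k|\le2a_k$ for all $k$.

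Under $\mu$, let the $\theta_k$ be independent and uniform on $[-a_k;a_k]$. Let

$$D=\lfloor(1-\eta)(\log n)/\gamma'\rfloor,\qquad\text{so that }\ a_D\ge b\,n^{-(1-\eta)/2}.$$

We shall prove that, for large $n$ and any estimate,

$$\mu\{\theta: R_n(f_\theta)\le\lambda D/(8n)\}\le\frac4\eta\,\lambda^{D/2}e^{C\eta D},\tag{5.2}$$

with $C$ absolute.

Write $\varphi=(\varphi_1,\dots,\varphi_D)$, and set

$$L_\theta=\prod_{i\le n}f_\theta(X_i),\qquad Z=\sum_{i\le n}\frac{\varphi(X_i)}{f_\theta(X_i)}.$$

Let $\Omega_\theta$ be the event on which

$$(1-2\eta)nD\le|Z|^2\le2nD,\qquad\sum_{i\le n}\varphi(X_i)\varphi(X_i)^{\top}\le(1+2\eta)\,nI .$$

Its probability under $f_\theta$ tends to one. For the first condition, use (5.1): the summands of $Z$ are centred, with covariance between $(1+\eta)^{-1}I$ and $(1-\eta)^{-1}I$. For the second, the matrix has mean at most $(1+\eta)nI$, and each of its $D^2$ entries has variance $O(n)$.

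Put $B=n(1+2\eta)(1-\eta)^{-2}$. On $\Omega_\theta$, Taylor's formula gives, for $u\in\mathbb R^D$ with $\max_k|u_k|\le\eta a_D$,

$$\log L_{\theta+u}\ge\log L_\theta+\langle Z,u\rangle-\frac B2|u|^2=\log L_\theta+\frac{|Z|^2}{2B}-\frac B2\Big|u-\frac ZB\Big|^2 .$$

Since $|Z|/B=o(a_D)$ and $a_D\sqrt B\ge bn^{\eta/2}$, this cube carries at least half of the mass of the Gaussian law $\mathcal N(Z/B,I/B)$ for large $n$.

Let $Q=\prod_{k\le D}[-a_k;a_k]$ and $\tau=(\theta_k)_{k>D}$. Integrating in $u$, we obtain on $\Omega_\theta$

$$L_\theta\le2\Big(\frac n{2\pi e}\Big)^{D/2}e^{C\eta D}\,\Lambda_\tau,\qquad\Lambda_\tau=\int_{(1+\eta)Q}L_{(v,\tau)}\,dv.\tag{5.3}$$

Note that $\int\Lambda_\tau\,d\nu^n=(1+\eta)^D\operatorname{vol}Q$.

Now consider the event

$$F_\theta=\{h^2(T_n,f_\theta)\le(1+\eta)\lambda D/(8n)\}.$$

If $\theta$ belongs to the set in (5.2), Markov's inequality gives $F_\theta$ probability at least $\eta/(1+\eta)$. So $F_\theta\cap\Omega_\theta$ has probability at least $\eta/2$ for large $n$.

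Fix the observations. Let $g$ be the density of the absolutely continuous part of $T_n$, truncated to $[1-\eta;1+\eta]$. Then

$$\|g-f_\theta\|_2^2\le8(1+\eta)\,h^2(T_n,f_\theta).$$

So $F_\theta$ confines $(\theta_1,\dots,\theta_D)$ to a Euclidean ball of squared radius $(1+\eta)^2\lambda D/n$. Its volume is at most $[2\pi e(1+\eta)^2\lambda/n]^{D/2}$.

Integrate $L_\theta\,1_{F_\theta\cap\Omega_\theta}$ with respect to $\mu\otimes\nu^n$. Using (5.3) and integrating first in $(\theta_1,\dots,\theta_D)$ gives (5.2).

If $\lambda<1$ and $\eta$ is small, the right side of (5.2) tends to zero. If $\lambda<e^{-2\gamma}$ and $\eta$ is small, it is summable in $n$, and the Borel–Cantelli Lemma applies. Letting $\eta\to0$ and then $\lambda$ increase to $1$ or to $e^{-2\gamma}$ proves both lower bounds.

**Upper bounds.** Fix a finite $\eta/8$-net of $\mathscr A_\gamma$ for the uniform norm. Let $g$ be a point of this net, and suppose that the true density satisfies $|f/g-1|\le\eta$.

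Let $N$ be large and $J=\lceil(\log N)/(2\gamma)\rceil$, and put $D=2J+1$ and $\sigma^2=D/N$. Take a basis $e_1,\dots,e_D$ of the trigonometric polynomials of degree at most $J$, orthonormal for $\|u\|_g^2=\int(u^2/g)\,d\nu$. We use it to identify this space with $\mathbb R^D$. The orthogonal projection $x$ of $f$ satisfies $|x|\le2$ and $\|f-x\|_g^2=O(1/N)=o(\sigma^2)$.

Any estimate $\hat x$ of $x$ can be projected, in the norm $\|\cdot\|_g$, onto the closed convex set of densities $f'$ with $|f'/g-1|\le\eta$. The resulting density $\hat f$ satisfies

$$h^2(\hat f,f)\le\frac{|\hat x-x|^2+o(\sigma^2)}{8(1-\eta)}.\tag{5.4}$$

The vector $\xi=(e_k(X)/g(X))_{k\le D}$ has mean $x$ and covariance at most $(1+\eta)I$. Also $|\xi|^2\le CD$, because $\|u\|_\infty\le\sqrt D\,\|u\|_2$ on this space of polynomials. Let $Y$ be the average of $\xi$ over the first $N$ observations, and $Y'$ its average over the next $\lceil\eta N\rceil$. Then

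$$\mathbb E|Y-x|^2\le(1+\eta)\sigma^2 .$$

A suitable $g$ can be selected from $\lceil\sqrt N\rceil$ further observations, with error probability $o(1/N)$. Indeed, Hoeffding's inequality for a fixed number of Fourier coefficients locates $f$ uniformly within $\eta/8$. Taking $\hat x=Y$ in (5.4) and letting $\eta\to0$ completes the first formula.

For the second formula, let $\lambda>e^{-2\gamma}$ and put

$$r^2=\frac{\lambda}{1-\lambda}\,\sigma^2,\qquad\rho^2=r^2+(1+3\eta)\sigma^2,\qquad m=\lceil\log^3N\rceil,\qquad k=\Big\lceil m\Big(\frac{(1+\eta)\rho}{(1-\eta)r}\Big)^{D}\Big\rceil .$$

As $\eta\to0$ we have $\rho^2/r^2\to1/\lambda<e^{2\gamma}$. So $k=o(N)$ when $\eta$ is small enough.

For large $N$ there are finite sets $S_1,\dots,S_k\subset\mathbb R^D$ such that:

a) every point of norm at most $2$ is within $r$ of $\bigcup_iS_i$;

b) every closed ball of radius $\rho$ contains at most $m$ points of each $S_i$.

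To see this, take independent Poisson processes in the ball of radius $3$, with intensity the inverse of the volume of a ball of radius $(1+\eta)\rho$. Take also an $\eta r$-net of the ball of radius $4$, with $\exp O(\log^2N)$ points.

If a) fails, some ball of radius $(1-\eta)r$, centred in the net and lying in the ball of radius $3$, misses all the $S_i$. For a given centre this has probability at most $e^{-m}$. If b) fails, some ball of radius $(1+\eta)\rho$ centred in the net contains more than $m$ points of some $S_i$. For a given centre and a given $i$ this has probability at most $1/m!$. Both union bounds tend to zero.

To each pair $(g,i)$ we attach an estimate. Its candidates are $Y$ and the points

$$(1-\lambda)s+\lambda Y,\qquad s\in S_i,\quad|s-Y|\le\rho .$$

There are at most $m+1$ of them, and $\hat x$ is the one nearest to $Y'$.

Given $f$, choose $g$ with $|f/g-1|\le\eta$. Then choose $i$ and $s\in S_i$ with $|s-x|\le r$. These choices do not depend on the observations. By (5.1) and the bound $\mathbb E\langle Y-x,x-s\rangle^2\le(1+\eta)r^2/N=o(\sigma^4)$, the event $|s-Y|\le\rho$ has probability tending to one. On this event $(1-\lambda)s+\lambda Y$ is a candidate, and

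$$\mathbb E\,|(1-\lambda)s+\lambda Y-x|^2\le(1-\lambda)^2r^2+\lambda^2(1+\eta)\sigma^2\le(1+\eta)\lambda\sigma^2 .$$

On the complementary event, the candidate $Y$ contributes $o(\sigma^2)$, by (5.1) and the Cauchy–Schwarz inequality. So the candidate $x^*$ nearest to $x$ satisfies

$$\mathbb E|x^*-x|^2\le[(1+\eta)\lambda+o(1)]\,\sigma^2.\tag{5.5}$$

Let $\zeta$ be the maximum of $|\langle Y'-x,v\rangle|$ over the unit vectors $v$ parallel to a difference of two distinct candidates, with $\zeta=0$ if there are none. From $|\hat x-Y'|\le|x^*-Y'|$ we get

$$|\hat x-x|^2-|x^*-x|^2\le2\zeta\,|\hat x-x^*|,\qquad\text{hence}\qquad|\hat x-x|\le|x^*-x|+2\zeta .$$

Conditionally on $Y$, Bernstein's inequality and a union bound give

$$\mathbb E\,\zeta^2\le C\Big[\frac{\log m}{\eta N}+\frac{D\log^2m}{(\eta N)^2}\Big]=o(\sigma^2).$$

So (5.5) also holds with $\hat x$ in place of $x^*$.

There are $o(N)$ pairs $(g,i)$. Assign their estimates to consecutive sample sizes beginning at $N+\lceil\eta N\rceil$. By (5.4), every $f\in\mathscr A_\gamma$ satisfies, at one of these sizes,

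$$\frac{8\gamma n}{\log n}\,R_n(f)\le\lambda\,\frac{(1+\eta)^2}{1-\eta}+o(1).$$

Repeat the construction on disjoint ranges of sample sizes, with $\lambda\downarrow e^{-2\gamma}$, $\eta\downarrow0$ and $N\to\infty$ fast enough. This gives a single sequence of estimates whose normalized lim inf is at most $e^{-2\gamma}$ at every $f$. □
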